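# The Achievable Regions of Sparse Observation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary objects, each positive independently with probability $p$, are observed through a symmetric test function on an $(l,r)$-regular pooling graph in which parallel edges are allowed. The achievable region is the set of $p$ for which a suitable choice of graph makes the block error probability arbitrarily small. We determine exactly which sets occur as achievable regions. They are the empty set and the effective $G_\delta$ subsets of $(0,1)$ that contain every $p$ sufficiently close to $0$ or $1$. Thus a threshold need not exist, a threshold that exists need not be computable, and achievability of a rational $p$ is undecidable for one fixed test function. Using the undecidability theorem behind the refutation of the Aldous–Lyons conjecture, we also show that no algorithm computes the optimal bit error probability from the degrees and the test function. The constructed test functions are non-monotone, have many outcomes, and rely on parallel edges.

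## I. Introduction

Group testing goes back to Dorfman [1], who saved blood tests by examining mixed samples. In the non-adaptive version all pools are fixed in advance. A design is then a bipartite graph between objects and pools, and the basic question is when a good graph exists.

Wadayama [2] studied this question for graphs with fixed degrees $(l,r)$ and a constant prevalence $p$. For OR tests, he conjectured that a threshold $p^*(l,r)$ separates the values of $p$ that admit arbitrarily accurate estimation from those that do not. He also introduced *sparse observation systems*, in which OR is replaced by an arbitrary symmetric function, and sought converse and direct conditions in terms of that function.

For OR tests the answer is degenerate. Aldridge [3] proved that fewer tests than objects never give vanishing error, and the direct theorem of [2] was retracted [4]. The general problem is not degenerate: parity tests on sparse regular graphs succeed for small $p$ [5]. Much has been learned about random graphs [6], [7] and about particular test functions [8]. These results do not determine what the best graph achieves for a general test function.

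This paper characterizes the possible answers for binary objects. As in the socket ensemble of [2], an object may be joined to a pool by several edges. This corresponds to using unequal sample amounts, as in semi-quantitative group testing [9]. Theorems 1 and 2 give the following.

> A set $\mathcal R\subseteq(0,1)$ is the achievable region of some system if and only if it is empty, or it is an effective $G_\delta$ set containing $(0,\eta)\cup(1-\eta,1)$ for some $\eta>0$.

One part of the threshold picture therefore holds for every test function: success at any one prevalence implies success at all sufficiently small prevalences. The only other constraint comes from computability. For example, there is a system for which a prevalence in $[0.01,0.99]$ is achievable exactly when it is irrational.

The model for this kind of characterization is the theorem of Hochman and Meyerovitch [10] on entropies of shifts of finite type. Related undecidability results concern injectivity of cellular automata [11], channels with memory [12], and network coding [13]. In those problems the underlying geometry is given. Here the designer may choose any regular graph, and a test sees only one integer. Our main task is to make the test function force a geometry on every graph with small error.

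Section II defines the problem. Section III proves the converse part, and Section IV proves the direct part and its consequences for thresholds. Section V treats the bit error probability.

## II. Preliminaries

### A. Problem setting

A *system* is a triple $S=(l,r,f)$, where $l,r$ are positive integers and $f$ is a function on $\{0,\dots,r\}$. This is the binary-input setting of [2, Sec. V], since a symmetric function of $r$ bits is a function of their sum.

A *pooling graph* $G$ is a bipartite multigraph with $n\ge1$ objects of degree $l$ and $m=nl/r$ pools of degree $r$. The number $w_{vi}$ of edges between pool $v$ and object $i$ is the *weight* of $i$ in $v$. For an input $x\in\{0,1\}^n$, the *count* of $v$ is $\sum_iw_{vi}x_i$, and its outcome is $f$ of this count. The vector of outcomes is $F_G(x)$. We identify an input with its set of positive objects.

Let $X$ have independent Bernoulli$(p)$ entries, where $0<p<1$. Put $q=1-p$ and $\mu(p)=\min(p,q)$. Define
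$$P_e(G,p)=\min_\Phi\Pr[\Phi(F_G(X))\ne X],\qquad \mathcal R(S)=\{p:\inf_GP_e(G,p)=0\}.$$
We call $\mathcal R(S)$ the *achievable region*. Requiring $n\to\infty$ gives the same set, because a graph with zero error can be copied.

**Definition 1 (Effective $G_\delta$ set).** A set $\mathcal R\subseteq(0,1)$ is an effective $G_\delta$ set if $\mathcal R=\bigcap_{k\ge1}U_k$, where an algorithm lists pairs $(k,J)$, each $J\subseteq(0,1)$ is an open interval with rational endpoints, and $U_k$ is the union of the intervals listed with $k$.

By taking finite intersections, we always assume $U_1\supseteq U_2\supseteq\cdots$.

### B. Ambiguities

**Lemma 1.** Let $A_1,\dots,A_N$ be disjoint sets of objects. For each $\nu$, let $\iota_\nu$ be an involution of $\{0,1\}^{A_\nu}$ whose application to an input never changes $F_G$. Let $e_\nu$ be the sum of $\min(\Pr(y),\Pr(y'))$ over its two-element orbits $\{y,y'\}$. Then
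$$1-P_e(G,p)\le\prod_\nu(1-e_\nu)\le\exp\Big(-\sum_\nu e_\nu\Big).$$

(Proof) The outcomes are determined by the orbits of the $X_{A_\nu}$ and the entries outside these sets. The best estimator given this information succeeds with probability $\prod_\nu(1-e_\nu)$. ∎

A nonempty set $D$ of objects is an *ambiguity* if two inputs that differ exactly on $D$ have the same outcomes. Let $A(D)$ consist of the objects in pools that meet $D$. Exchanging the restrictions of these two inputs to $A(D)$ is an involution as in Lemma 1, with
$$e\ge\mu(p)^{lr|D|}.\tag{1}$$
Hence (1) is a lower bound on $P_e$, and also on the error probability for each object of $D$.

For upper bounds we use the Bhattacharyya inequality: flipping a fixed set of $d$ entries of $X$ gives an input at least as likely as $X$ with probability at most $(2\sqrt{pq})^d$.

## III. Converse Part Analysis

**Theorem 1 (Constraints on achievable regions).** For every system $S$, the region $\mathcal R(S)$ is an effective $G_\delta$ set. If it is nonempty, it contains $(0,\eta)\cup(1-\eta,1)$ for some $\eta>0$.

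(Proof) The error probability of a pair $(G,\Phi)$ is a polynomial in $p$ with integer coefficients. List $(k,J)$ whenever one of these polynomials is below $1/k$ throughout $J$. This proves the first claim.

For the second, fix $p_0\in\mathcal R(S)$ and put $\Delta=lr$. Call two objects adjacent if they share a pool, and let $n_d$ be the number of connected ambiguities of size $d$ in a graph $G$.

An object lies in at most $\Delta^{2(d-1)}$ connected sets of size $d$, as one sees by walking around a spanning tree. Thus, for a given $D$ of size $d$, at most $d\Delta^{2d}\le(2\Delta^2)^d$ connected sets $D'$ of that size have $A(D)\cap A(D')\ne\emptyset$. We can therefore select at least $n_d(2\Delta^2)^{-d}$ ambiguities with disjoint sets $A(D)$. Lemma 1 and (1) give
$$n_d\,\kappa^d\le-\ln(1-P_e(G,p_0)),\qquad\kappa=\frac{\mu(p_0)^\Delta}{2\Delta^2}.$$

If the optimal estimator fails at prevalence $p$, some other input has the same outcomes as $X$ and is at least as likely. Each connected component of the set on which they differ is an ambiguity. The likelihood ratio is the product of the ratios of the components, so one of these is at least one. Whenever $2\sqrt{pq}\le\kappa/2$, it follows that
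$$P_e(G,p)\le\sum_{d\ge1}n_d(2\sqrt{pq})^d\le-\ln(1-P_e(G,p_0)).$$
The right side can be made arbitrarily small. ∎

## IV. Direct Part Analysis

We now show that Theorem 1 lists all the constraints. We first force the objects of a good graph to carry colors. Next we make the graph obey local rules, and we use these rules to run a computation. The computation places long ambiguities in the graph, chosen to be harmful only at prescribed values of $p$.

### A. Forcing a colored graph

Let $\mathcal C$ be a set of $2K$ colors, $K\ge10$, split into halves $\mathcal C_0,\mathcal C_1$. Let $\chi$ equal $1$ on $\mathcal C_0$ and $-1$ on $\mathcal C_1$. Choose an integer vector $\varepsilon\perp\chi$ such that
$$\text{every }\lambda\in\{-3,\dots,3\}^{\mathcal C}\text{ orthogonal to }\varepsilon\text{ is a multiple of }\chi.\tag{2}$$
This only requires avoiding finitely many proper subspaces of $\chi^\perp$. Put
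$$M=100\sum_c|\varepsilon_c|,\qquad l=10M,\qquad r=10KM.$$
The *heavy weight* of color $c$ is $7M+\varepsilon_c$, and its *light weight* is $3M-\varepsilon_c$.

**Definition 2 (Colored graph).** In a colored graph the pools are split into sides $0$ and $1$. Every object has a color and lies in exactly two pools, one on each side. Every pool contains one object of each color. On side $t$, the colors in $\mathcal C_t$ have their heavy weight and the others their light weight.

Such a graph is $(l,r)$-regular. The *state* of a pool is the set $s$ of colors of its positive objects. On side $t$ its count is
$$z_t(s)=\big(7|s\cap\mathcal C_t|+3|s\setminus\mathcal C_t|\big)M+(-1)^t\sum_{c\in s}\chi_c\varepsilon_c .$$
Equal counts have equal coefficients of $M$. Hence (2) shows that each $z_t$ is injective. It also shows that $z_0(s)=z_1(s')$ only if both states are empty, both are full, or they are complementary and of size $K$.

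Call a state *low* if it consists of at most three light colors, and *high* if its complement consists of at most three heavy colors. Let $\sim_0,\sim_1$ be equivalence relations on states such that every state in a class with more than one element satisfies
$$4\le|s|\le2K-4,\qquad|s|\ne K.\tag{3}$$
Define the test function as follows.

- If $z$ is not the count of a state, put $f(z)=0$ for $z<r/2$ and $f(z)=r$ for $z\ge r/2$.
- Put $f(z)=0$ on counts of low states and $f(z)=r$ on counts of high states.
- For any other $z=z_t(s)$, put $f(z)=\min\{z_t(s'):s'\sim_ts\}$.

By (3), this is well defined. Two states on side $t$ have the same outcome exactly when they are both low, both high, or equivalent under $\sim_t$.

**Lemma 2.** Every pooling graph for $(l,r,f)$ without an ambiguity of size at most two is a colored graph.

(Proof) *Step 1.* Fix an object $i$. The input $\{i\}$ is distinguishable from $\emptyset$, so some weight of $i$ is the count of a state that is not low. Four light weights exceed $l$, so this state contains a heavy color. Comparing the complements of these two inputs shows likewise that some weight of $i$ is the count of a state containing a light color.

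The weights of $i$ add up to $10M$. Consequently $i$ has one heavy weight in a pool called its *tail* and one light weight in a pool called its *head*. These pools may coincide. In that case the weight there is the sum of the two, and the two colors are distinct. The remaining weight, called *slack*, is at most $M/100$ and lies in other pools.

*Step 2.* Suppose $i\ne j$ have the same tail $v$. Under the input $\{i,j\}$, every other pool has count below $6.1M$, and so has outcome $0$. The count at $v$ must therefore be the count of a state $s$.

This count is a sum of two heavy weights and at most two light weights. A value $7H+3L\le20$ determines the nonnegative integers $H,L$, so $s$ has the same numbers of heavy and light colors. The two coefficient vectors of $\varepsilon$ differ in at most eight coordinates, so they are equal by (2). Hence the heavy colors of $i,j$ are distinct and lie in the same half.

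Now suppose $i\ne j$ have the same head $v$, and remove them from the all-positive input. At any other pool the count drops by an amount within $M/50$ of $0$, $7M$ or $14M$. No state containing a light color has such a count, so the outcome there remains $r$. The drop at $v$ must therefore be the count of a state. The preceding argument shows that the light colors of $i,j$ are distinct and lie in the same half.

*Step 3.* Each pool is the tail of at most $K$ objects and the head of at most $K$ objects. Since $n=Km$, equality holds throughout. At each pool, the heavy colors fill one of the halves, and so do the light colors. These weights add up to $r$, because $\varepsilon\perp\chi$.

There is thus no slack. By (2), the heavy and light colors of each object agree. In particular, its head and tail are different.

*Step 4.* Suppose a pool $v$ uses the same half for its heavy and light colors. Take objects $i,j$ of one color such that $v$ is the tail of $i$ and the head of $j$. By (2), $l$ is not the count of a state, so $f(l)=0$.

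If the head of $i$ is the tail of $j$, then $\{i,j\}$ and $\emptyset$ have the same outcomes. Otherwise $\{i,j\}$ and $\{j\}$ do. Both are excluded. Placing a pool on side $t$ when its heavy half is $\mathcal C_t$ now gives a colored graph. ∎

### B. Test function for a rule system

**Definition 3 (Rule system).** A rule system consists of an integer $\rho\ge1$, a finite label set $\Sigma$, disjoint sets $\Sigma_1,\Sigma_2,\Sigma_3\subseteq\Sigma$ of *marked* labels, and finitely many rules. The rules refer to a finite nonempty set $V$ of labeled points with permutations $g_1,\dots,g_\rho$.

- A *pair rule* $(\tau,\tau',d)$ says: if $v$ has label $\tau$, then $g_dv$ does not have label $\tau'$.
- A *triangle rule* $(\tau,d,d',d'')$ says: if $v$ has label $\tau$, then $g_{d'}g_dv=g_{d''}v$.

A *model* is such a structure in which all rules hold.

For $i\ge1$ and $j\ge2$, a *segment of type* $(i,j)$ is a sequence of distinct points $v_1,\dots,v_{i+j}$ with $v_{t+1}=g_1v_t$, in which $v_1,v_{i+1},v_{i+j}$ have labels in $\Sigma_1,\Sigma_2,\Sigma_3$, respectively.

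We now choose the colors and the relations $\sim_t$ for a given rule system.

**Colors.** Each color has a *direction* in $\{0,1,\dots,\rho\}\cup\Sigma$ and is either a *data* color or a *control* color. The control colors are ten *guards* in each direction, $B$ *ballast* colors of direction $0$, and the *witnesses* introduced below.

Add unused data colors so that every direction has a data color and the total number $2K$ is even. We require that $B$ exceed the number of all other colors by at least three. The split into halves is arbitrary.

**Moves.** A *move* on side $t$ is a set of data colors, together with a condition on the control values under which it is *enabled*. Put $s\sim_ts'$ if $s\triangle s'$ is a sum modulo two of moves on side $t$ enabled by $s$. This is an equivalence relation, because moves do not alter control values. There are two kinds of moves.

*Check moves.* Let $y^*$ be the control pattern with guards $1^50^5$ in every direction and all other control values zero. For each data color $c$, the set $\{c\}$ is a move on both sides. On side $1$ it is enabled when the control pattern is $y^*$. On side $0$ it is enabled when the pattern differs from $y^*$ in exactly one color, and that color has the direction of $c$.

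*Run moves.* These require guards $0^51^5$ in every direction occurring in the move. They also require all ballast values to be $0$, except where $1$ is specified. A *probe for* $\tau$ is a data color of direction $0$ with its own witness of direction $\tau$. A run move containing the probe requires this witness to be $1$ on side $0$, and $0$ on side $1$.

The run moves form the following families. Different families, and different rules, use different data colors and witnesses.

**(L)** Take one data color in each direction of $\{0\}\cup\Sigma$. On each side there is one move, containing all of them.

**(P)** For a pair rule $(\tau,\tau',d)$, take a probe $c_1$ for $\tau$, a color $c_2$ of direction $d$, and a probe $c_3$ for $\tau'$. The moves are $\{c_1\},\{c_2,c_3\}$ on side $1$ and $\{c_1,c_2\},\{c_3\}$ on side $0$.

**(T)** For a triangle rule $(\tau,d,d',d'')$, take a probe $c_1$ for $\tau$ and colors $c_2,c_3,c_4$ of directions $d,0,d'$. The moves are $\{c_1\},\{c_2,c_3\},\{c_4\}$ on side $1$ and $\{c_1,c_2\},\{c_3,c_4\}$ on side $0$. A further witness, of direction $d''$, must be $1$ for the move $\{c_1,c_2\}$ and $0$ for the move $\{c_4\}$.

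**(S)** Take colors $a_0,a_1$ of direction $1$, colors $b_0,b_1$ of direction $0$, and a probe for each marked label. Each color $c$ of direction $0$ in this family has one move on each side:

| $c$ | Side $1$ | Side $0$ | Ballast |
|---|---|---|---|
| probe for a label in $\Sigma_1$ | $\{c\}$ | $\{c,a_1\}$ | $1$ |
| $b_1$ | $\{a_1,c\}$ | $\{c,a_1\}$ | $1$ |
| probe for a label in $\Sigma_2$ | $\{a_1,c\}$ | $\{c,a_0\}$ | $0$ |
| $b_0$ | $\{a_0,c\}$ | $\{c,a_0\}$ | $0$ |
| probe for a label in $\Sigma_3$ | $\{a_0,c\}$ | $\{c\}$ | $0$ |

A state enabling a move has at least four positive and four negative guards. Its ballast is constant up to one exception, so its size is not $K$. Thus (3) holds, and Section IV-A gives a system $(l,r,f)$.

### C. Analysis of the error probability

The contribution of a segment will be described by
$$\varphi_{i,j}(p)=\big(4(pq)^{11}\big)^{i+j}\,p^{Bi}q^{Bj}.$$
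A *list* is a finite multiset of types.

**Lemma 3.** Every pooling graph $G$ without an ambiguity of size at most $2K$ gives a model with the following property. If the model contains disjoint segments whose types form the list $\mathcal L$, then
$$P_e(G,p)\ge1-\exp\Big(-\frac17\sum_{(i,j)\in\mathcal L}\frac{\varphi_{i,j}(p)}{i+j}\Big).\tag{4}$$

(Proof) By Lemma 2, $G$ is colored.

*Bundles.* Let $c$ be a data color and $c'$ a control color of the same direction. Suppose their objects at a side-$0$ pool $u$ lead to different pools. Set all control objects according to $y^*$, except for the $c'$-object at $u$. The check moves at both ends of the $c$-object are then enabled, so that object is an ambiguity.

Hence all objects of one direction at $u$ lead to the same pool. We call them a *bundle*. Use direction $0$ to name the pools $v^0,v^1$ for $v\in V$. The bundles of direction $d$ then join $v^0$ to $(g_dv)^1$, where $g_d$ is a permutation of $V$.

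*Labels.* If $g_\tau v=v$ for all $\tau\in\Sigma$, the objects of family (L) between $v^0$ and $v^1$ form an ambiguity. We may therefore give each $v$ a label $\tau$ with $g_\tau v\ne v$. The two witness conditions of a probe for $\tau$ at $v$ concern different objects, and so can both be satisfied, exactly when $g_\tau v\ne v$.

*Rules.* Set all guards to $0^51^5$ and all ballast to zero. If a pair rule fails at $v$, the witnesses can be set to enable its moves along the walk
$$v^1,\ v^0,\ (g_dv)^1,\ (g_dv)^0.$$
If a triangle rule fails at $v$, the same is true along
$$v^1,\ v^0,\ (g_dv)^1,\ (g_dv)^0,\ (g_{d'}g_dv)^1,$$
because the two conditions on its further witness concern different objects. Repeated pools cause no difficulty, since moves may be added. Either failure gives an ambiguity of size at most four. We thus have a model.

*Segments.* Consider a segment of type $(i,j)$, and put $h=i+j$. Family (S) gives a path of $2h-1$ data objects from $v_1^1$ to $v_h^0$. Its moves are enabled when the guards of its $2h-1$ bundles, the ballast at its $h$ points, and six witness objects have prescribed values. This event has probability
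$$\gamma=p^{Bi}q^{Bj}(pq)^{5(2h-1)+3}.\tag{5}$$
Flipping the path on this event is an involution as in Lemma 1. Counting only the orbits in which the path has $h$ or $h-1$ positive objects gives
$$e\ge\gamma\binom{2h-1}{h}(pq)^h\ge\gamma\,\frac{(4pq)^h}{4h}\ge\frac{\varphi_{i,j}(p)}h.$$

Disjoint segments can share only witness objects, so each shares objects with at most six others. Split them into seven classes with no sharing inside a class. Lemma 1, applied to the class with the largest sum, gives (4). ∎

For the upper bound, call a model a *$W$-display* of $\mathcal L$ if the following hold.

- The permutation $g_1$ has $W$ cycles, called *rows*, each of length $W$.
- In each row, either no point is marked, or the only marked points are the three required by one segment of length at most $W/2$.
- The types of these segments form $\mathcal L$.

**Lemma 4.** If a $W$-display of $\mathcal L$ exists, then for every $N\ge2$ there is a pooling graph with
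$$P_e(G,p)\le|\Sigma|4^{-N}+NW2^{-W}+\frac N{(pq)^3}\sum_{(i,j)\in\mathcal L}\varphi_{i,j}(p).\tag{6}$$
If family (S) is omitted from the construction, any model gives a graph with $P_e(G,p)\le|\Sigma|4^{-N}$.

(Proof) Take $N$ disjoint copies of the model. Let $g_0$ be the identity. For each label $\tau$, let $g_\tau$ be a single cycle through all points with that label, fixing the other points. Form the colored graph whose bundles join $v^0$ to $(g_dv)^1$. Then $g_\tau v\ne v$ exactly when $v$ has label $\tau$.

Consider two inputs with equal outcomes, and call an object *flipped* if they differ on it. At each end of a flipped object, the two states are both low, both high, or equivalent. They can be low only at its head and high only at its tail.

In these three cases, the guards in its bundle contain at most three ones, at least seven ones, and between four and six ones, respectively. Both ends see the same guards, so the states are equivalent at both ends.

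The guards also show that both ends use check moves or both use run moves. The check moves on the two sides require different control values on the shared bundle. Hence only run moves are used, and we can examine each family separately.

In (P) and (T), the moves on a given side are disjoint. A flipped object therefore extends to a whole walk of the form displayed in Lemma 3, with all its moves enabled. The witness conditions would imply that a rule fails. No such object is flipped.

In (L), a flip spreads around an entire cycle of some $g_\tau$. This prescribes the guards of at least $N$ bundles. The probability that this is possible for some $\tau$ is at most $|\Sigma|4^{-N}$. This proves the last assertion of the lemma.

For (S), let $a_0(v),a_1(v),b_0(v),b_1(v)$ indicate flips of the corresponding objects at $v^0$. Let $\pi_t(v)$ indicate a flipped probe for a label in $\Sigma_t$; this is possible only when $v$ has that label. The flipped colors of direction $0$ determine the moves used. Modulo two, the table gives
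$$a_1(v)=b_1(v)+\pi_1(v),\qquad a_1(g_1^{-1}v)=b_1(v)+\pi_2(v),$$
$$a_0(v)=b_0(v)+\pi_2(v),\qquad a_0(g_1^{-1}v)=b_0(v)+\pi_3(v).$$
Summing around a row shows that either no probe or all three probes are flipped. The path of the segment solves these equations. After subtracting it if necessary, $a_0=b_0$ and $a_1=b_1$ are constant along the row.

Thus the flipped set in a row is empty, is exactly the path of its segment, or meets every direction-$1$ bundle outside the segment. The last case prescribes the guards of at least $W/2$ fixed bundles. Over all rows, its probability is at most $NW2^{-W}$.

Outside these exceptional events, an error requires an enabled segment whose flip does not decrease the likelihood. For one segment, (5) and the Bhattacharyya inequality bound this probability by
$$\gamma(2\sqrt{pq})^{2h-1}\le(pq)^{-3}\varphi_{i,j}(p).$$
Summing proves (6). ∎

### D. Rule system for a computation

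We use Berger's theorem [14] that some finite set of Wang tiles tiles the plane but admits no doubly periodic tiling. The use of walls and diagonals below follows Jeandel [15] and Jeandel and Vanier [16].

**Lemma 5.** Let a Turing machine, with a fixed tape alphabet, output a list $\mathcal L_\nu$ on each input $\nu\in\mathbb N$. There is a rule system, of size polynomial in the number of states, such that:

1. every model contains disjoint segments whose types form $\mathcal L_\nu$ for some $\nu$;
2. for each $\nu$ and all sufficiently large $W$, there is a $W$-display of $\mathcal L_\nu$.

(Proof) Take $\rho=3$, and impose $g_2g_1=g_3=g_1g_2$ by triangle rules for all labels. Each orbit of a model then lifts to a doubly periodic labeling of $\mathbb Z^2$, with $g_1$ the horizontal shift. Any constraints on $3\times3$ windows can be imposed: use the permitted windows as labels, and require agreement on overlaps by pair rules.

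Let each site carry two bits, one constant along rows and one constant along columns. They indicate horizontal and vertical *walls*. Parallel walls may not be adjacent. Sites off the walls are *interior*. They carry tiles from Berger's set, matching across adjacent interior sites. A doubly periodic labeling must therefore contain a wall.

Give each interior site a further bit, equal at $(x,y)$ and $(x+1,y+1)$ whenever both are interior. At a site adjacent to walls of only one orientation, require this bit to be $0$ if a wall is just below or just to the right, and $1$ if a wall is just above or just to the left.

An infinite strip between parallel walls cannot satisfy these conditions. A square can, with $0$ below its diagonal and $1$ above. Every doubly periodic labeling is consequently cut by walls into finite rectangles.

Extend the machine by a fixed routine. After computing its list, it treats each entry $(i,j)$ in turn. It writes three marks at relative positions $0,i,i+j-1$, passes once through a special state, and erases the marks. Finally it halts.

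Require the rows of each rectangle to be successive configurations of this machine. The bottom row is an initial configuration with an arbitrary unary input. The head may not enter a wall, a halting configuration is repeated, and the top row must be halting. These are the usual local constraints for a computation table.

Each row of a rectangle also carries a constant flag, set exactly when the machine is in the special state. Let $\Sigma_t$ consist of the windows whose center holds the $t$-th mark in a flagged row.

Every rectangle now contains the segments of some $\mathcal L_\nu$ in distinct rows. A nonzero period maps a rectangle to a different rectangle, so these segments embed disjointly in the model. This proves the first claim. For the second, repeat one sufficiently large square of side $W-1$ with period $W$ in both directions. ∎

### E. Realization of a prescribed region

**Lemma 6.** Let $\eta$ be rational with $11/(B+22)<\eta<1/2$. Let $I\subset J\subseteq(0,1)$ be intervals with rational endpoints, with $I$ closed and $J$ open. For each $k\ge1$, one can compute a list $\mathcal L$ that contains the type $(1,k+1)$ and satisfies
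$$\sum_{\mathcal L}\varphi_{i,j}\le2^{-k}\ \text{ on }I,\qquad\sum_{\mathcal L}\frac{\varphi_{i,j}}{i+j}\ge1\ \text{ on }Q=[\eta,1-\eta]\setminus J.\tag{7}$$

(Proof) Put $\beta=\big(11+Bi/(i+j)\big)/(B+22)$. Then
$$\frac{\ln\varphi_{i,j}(p)}{i+j}=\ln4+(B+22)\big(\beta\ln p+(1-\beta)\ln q\big).$$
This function has its unique maximum at $p=\beta$, and the possible values of $\beta$ approximate every point of $[\eta,1-\eta]$. For each $p\in Q$ we can therefore choose a type and a number $\theta$ with
$$\max_I\varphi_{i,j}<\theta<\varphi_{i,j}(p)<1.$$

By compactness, finitely many of the sets $\{\varphi_{i,j}>\theta\}$ cover $Q$. For each of them, take $\lceil\theta^{-t}\rceil$ copies of the type $(ti,tj)$. Since $\varphi_{ti,tj}=\varphi_{i,j}^t$, as $t\to\infty$ the first sum in (7) tends uniformly to zero on $I$, and the second tends uniformly to infinity on $Q$. Adding $(1,k+1)$ increases the first sum by less than $2^{-k-1}$.

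A suitable list thus exists. Conditions (7) are inequalities for rational polynomials in one variable, so they are decidable, and the list can be found by search. ∎

**Theorem 2 (Realization of achievable regions).** Let $\mathcal R\subseteq(0,1)$ be empty, or an effective $G_\delta$ set containing $(0,\eta)\cup(1-\eta,1)$ for some $\eta>0$. Then, with parallel edges allowed, $\mathcal R=\mathcal R(S)$ for some system $S=(l,r,f)$. The ratio $l/r$ can be made arbitrarily small.

(Proof) A constant function gives the empty set. Otherwise write $\mathcal R=\bigcap U_k$ as in Definition 1, and take $\eta<1/2$ rational. For large $B$, consider the following machine. It enumerates all triples $(k,J,I)$ in which $(k,J)$ is listed and $I\subset J$ is a closed rational interval. On input $\nu$, it outputs the list of Lemma 6 for the $\nu$-th triple.

This machine needs only $O(\log B)$ states, since it can write $B$ in binary and then run a fixed program. Apply Lemma 5 and Section IV-B. The number of colors other than ballast is polynomial in $\log B$, so the requirement on $B$ holds for all large $B$. We obtain a system $S$ with $l/r=1/K\le2/B$.

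Let $p\in\mathcal R$. For each $k$, choose a triple $(k,J,I)$ with $p\in I$. Apply Lemma 4 with $N=k+1$, and let $W\to\infty$. This gives
$$\inf_GP_e(G,p)\le|\Sigma|4^{-k-1}+(k+1)2^{-k}(pq)^{-3}.$$
Letting $k\to\infty$ shows that $p$ is achievable.

Let $p\notin\mathcal R$. Then $p\in[\eta,1-\eta]$, and $p\notin U_{k_0}$ for some $k_0$. If a graph has an ambiguity of size at most $2K$, its error is at least $\mu(p)^{2Klr}$. Otherwise Lemmas 3 and 5 give (4) for the list of some triple $(k,J,I)$.

If $k\ge k_0$, then $p\notin J$, and (7) gives $P_e\ge1-e^{-1/7}$. If $k<k_0$, the entry $(1,k+1)$ gives one of finitely many positive lower bounds. None of these bounds depends on the graph, so $p$ is not achievable. ∎

### F. Thresholds

Say that $S$ has *threshold* $p^*\in[0,1/2]$ if every $p\in(0,p^*)$ is achievable and no $p\in(p^*,1/2]$ is. We restrict to $p\le1/2$ because a nonempty region always contains the values near $1$.

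**Corollary 1.** With parallel edges allowed, the following hold.

1. Some systems have no threshold.
2. A number in $[0,1/2]$ is the threshold of a system if and only if it is the upper limit of a computable sequence of rationals. In particular, some thresholds are not computable.
3. For one fixed system, the set of achievable rationals is $\Pi^0_2$-complete, and hence undecidable.

(Proof) For the first claim, apply Theorem 2 to $(0,1)$ with the rationals of $[0.01,0.99]$ removed.

For the second, a constant function has threshold $0$. If $p^*=\limsup t_\nu>0$ with $(t_\nu)$ computable, apply Theorem 2 to
$$\{p:\mu(p)\le p^*\}=\bigcap_k\bigcup_{\nu\ge k}\{p:\mu(p)<t_\nu+1/k\}.$$

Conversely, let $S$ have threshold $p^*$, and write $\mathcal R(S)=\bigcap U_k$ by Theorem 1. For each $k$ and $0\le j\le2^{k-1}$, output $j2^{-k}$ once, upon finding that $2^{-k},2\cdot2^{-k},\dots,j2^{-k}$ all lie in $U_k$. Each $k$ gives finitely many outputs. Their maximum is at least $p^*-2^{-k}$, and for large $k$ it is below any given dyadic rational in $(p^*,1/2]$. The upper limit of the outputs is therefore $p^*$.

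For the third, take a $\Pi^0_2$-complete set $E=\{\nu:\forall k\,\exists t\ T(\nu,k,t)\}$, with $T$ decidable. Put $p_\nu=1/4+2^{-\nu-2}$. Let $U_{\nu,k}$ be $(0,1)$ if some $t$ satisfies $T(\nu,k,t)$, and $(0,1)\setminus\{p_\nu\}$ otherwise. Theorem 2 applies to $\bigcap U_{\nu,k}$, which contains $p_\nu$ exactly when $\nu\in E$. ∎

## V. Generalization to Bit Error Probability

The errors used in Theorem 2 affect few objects. We now show that uncomputability persists when only the fraction of wrong decisions matters. Define
$$P_b^*(S,p)=\inf_{G,\Phi}\frac1n\sum_i\Pr[\Phi(F_G(X))_i\ne X_i].$$

This section, unlike the preceding ones, relies on the following result. It combines the reduction to subgroup tests of Bowen, Chapman, Lubotzky and Vidick [17] with the main theorem of Bowen, Chapman and Vidick [18].

**Fact ([17], [18]).** From a Turing machine one can compute a finite subset $\Omega$ of a finitely generated free group, a family $\mathcal F$ of subsets of $\Omega$, and a rational $\delta>0$, with the following property. In an action of the free group on a finite nonempty set, call a point *accepted* if the set of elements of $\Omega$ fixing it belongs to $\mathcal F$. If the machine halts, some action has every point accepted. Otherwise, every action has at least a fraction $\delta$ of its points rejected.

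**Theorem 3 (Uncomputability of the optimal bit error).** Fix a rational $p\in(0,1)$, and allow parallel edges. No algorithm, given a system $S$ and a positive rational accuracy, computes $P_b^*(S,p)$ to that accuracy. No algorithm decides whether $\mathcal R(S)$ is empty.

(Proof) *A rule system.* Let $\Omega'$ consist of the identity $e$, the generators and their inverses, and all subwords of the reduced words in $\Omega$. Take a permutation $g_\omega$ for each $\omega\in\Omega'$. Impose $g_{\omega'}g_\omega=g_{\omega'\omega}$ whenever all three elements lie in $\Omega'$.

A label is a pair $(E,t)$ with $E\in\mathcal F$ and $1\le t\le2|\Omega|+1$. At a point $v$ with this label, require $g_eg_ev=g_\omega v$ for $\omega\in E$. For $\omega\in\Omega\setminus E$, require that the label of $g_\omega v$ have a second coordinate different from $t$. These are triangle and pair rules.

An action with every point accepted gives a model, by choosing the second coordinates greedily. Conversely, suppose the rules fail at a fraction $\xi$ of the points of a labeled structure. The permutations of the free generators define an action. By induction on word length, $g_\omega$ agrees with this action outside a fraction $(2|\omega|+1)\xi$ of the points. Hence at most a fraction $C\xi$ is rejected, where $C$ is computable.

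Build $S$ from these rules as in Section IV-B, omitting family (S). If the machine halts, Lemma 4 gives $\mathcal R(S)=(0,1)$ and $P_b^*(S,p)=0$.

*The non-halting case.* Let $G$ be any pooling graph, and suppose that $b$ of its objects lie in ambiguities of size at most $2K$. Steps 1 and 2 of Lemma 2 apply to the other $Km-b$ objects. Call a pool *complete* if it is the tail of $K$ of these objects and the head of $K$ of them. At most $2b$ pools are incomplete. These weights exhaust the degree of a complete pool, so it contains no slack and none of the $b$ exceptional objects.

Call two pools adjacent if they share an object. The remaining arguments that produce colors, sides, bundles, labels and rules at a pool inspect only pools within distance $10$. If these are all complete, a failure would give an ambiguity of size at most $2K$ meeting a complete pool, which is impossible.

Let $V$ be the set of side-$0$ pools at distance more than $10$ from all incomplete pools. We obtain labels and partial injections on $V$; extend the latter arbitrarily to permutations. The rules hold at every point at distance more than $20$ from all incomplete pools.

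At most $b'=2b(lr)^{20}$ pools are within distance $20$ of an incomplete pool. Every other pool is in $V$ or is the direction-$0$ partner of a point of $V$. Thus $|V|\ge(m-b')/2$. If $b'\le m/2$, the Fact gives
$$\delta\le Cb'/|V|\le4Cb'/m.$$
In either case $b\ge cn$ for a computable $c>0$. By (1),
$$P_b^*(S,p)\ge c\,\mu(p)^{2Klr}.$$
This holds for every $p$, so $\mathcal R(S)$ is empty. Either algorithm in the statement would therefore decide the halting problem. ∎

## VI. Conclusion

For binary objects and symmetric tests on regular pooling multigraphs, Theorems 1 and 2 identify the achievable regions completely. Matching converse and direct conditions that can be evaluated from $(l,r,f,p)$ do not exist at this level of generality. By Theorem 3, passing to the bit error probability does not restore computability.

The direct part uses parallel edges, a non-monotone test function and a large outcome alphabet. We have not proved it for simple graphs, monotone tests or binary outcomes. Theorem 1 holds under each of these restrictions, and it remains open which of them, if any, guarantees a computable threshold.
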